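\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{float}
\usepackage{tikz}
\usepackage{hyperref}
\newcommand{\C}{{\mathcal{C}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\TT}{{\mathcal{T}}}
\newcommand{\NN}{{\mathcal{N}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\journal{}

\begin{document}

\begin{frontmatter}

\title{The exact region determined by Spearman's $\rho$, Spearman's footrule $\phi$ and Gini's $\gamma$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tschimpke, Schreyer and Trutschnig (2024) studied the values that Spearman's $\rho$ can take when Spearman's footrule $\phi$ is known. The sharp bounds for $\rho$ given $\phi$, and for $\rho$ given Gini's $\gamma$, were completed in 2026. We determine the three-dimensional region of all triples $(\phi,\gamma,\rho)$ attained by bivariate copulas, of which these planar regions are projections. For every attainable pair of values of $\phi$ and $\gamma$, exactly one copula maximizes $\rho$ and exactly one minimizes it. We construct these copulas, each of which is supported on finitely many line segments, and so obtain the boundary of the region in explicit parametric form. The resulting bounds do not follow from the pairwise ones. For instance, $\phi=\gamma=0$ implies the sharp inequality $|\rho|\le \frac5{16}-\frac{\sqrt6}{36}\approx0.244$, whereas the pairwise regions leave the interval from about $-0.332$ to $0.307$.
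\end{abstract}

\begin{keyword}
Copulas \sep Concordance \sep Exact region \sep Optimal transport
\MSC 62H20 \sep 62H05 \sep 49Q22
\end{keyword}

\end{frontmatter}

\section{Introduction}

Spearman's $\rho$, Kendall's $\tau$, Gini's $\gamma$, Spearman's footrule $\phi$ and Blomqvist's $\beta$ each condense the copula of a pair of continuous random variables into one number. The extent to which some of these numbers constrain the others is described by the set of values they can take simultaneously. Writing $\C$ for the class of bivariate copulas, we put
$$
\Omega_{\phi,\gamma,\rho}:=\{(\phi(C),\gamma(C),\rho(C)):C\in\C\}
$$
and use the same notation for other pairs and triples.

The region $\Omega_{\tau,\rho}$ was found in \cite{SPT}, and $\Omega_{\phi,\gamma}$ in \cite{KM}. For $\phi$ and $\rho$, Kokol Bukov\v sek and Stopar \cite{KS} proved
\begin{equation}\label{eq:old}
\tfrac29\sqrt3\,(1+2\phi(C))^{3/2}-1\le\rho(C)\le1-\tfrac23(1-\phi(C))^2
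\end{equation}
and showed that the lower bound is sharp. Tschimpke, Schreyer and Trutschnig \cite{TST} gave simpler proofs of ineq.~\eqref{eq:old} and enlarged the known part of $\Omega_{\phi,\rho}$. The sharp upper bound was then obtained by Ansari and Rockel \cite{AR} by means of optimal transport. Building on it, Ansari, Rockel and Steinma\ss l \cite{ARS} determined $\Omega_{\gamma,\rho}$, the last open pair. The triples $(\beta,\phi,\gamma)$, $(\phi,\gamma,\tau)$ and $(\beta,\phi,\tau)$ are treated in \cite{KM3}, \cite{KLMS} and \cite{FKMORS}, respectively.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\Omega_{\phi,\gamma}$ & $\Omega_{\phi,\rho}$ & $\Omega_{\gamma,\rho}$ & $\Omega_{\phi,\gamma,\rho}$\\ \hline
\cite{KM} & \cite{KS,TST,AR} & \cite{ARS} & Theorem \ref{thm:main}\\ \hline
\end{tabular}
\caption{The regions determined by $\phi$, $\gamma$ and $\rho$.}\label{tab:intro}
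\end{table}

Here we determine $\Omega_{\phi,\gamma,\rho}$, which to our knowledge has been open and whose coordinate projections are the three planar regions in Table~\ref{tab:intro}. For every point of $\Omega_{\phi,\gamma}$ we find the unique copula with the largest, and the unique copula with the smallest, value of $\rho$. The sharp bounds are given in parametric form, and Corollary~\ref{cor:zero} turns them into a closed formula on a segment through the point of independence. The maximizers of \cite{AR} and \cite{ARS} trace two curves on the upper boundary surface of the region; we describe the whole surface.

Several ingredients come from these two papers. The decomposition of centred ranks into signs and magnitudes, and the idea of gluing dual potentials, are taken from \cite{ARS}. The function $f$ in Section~\ref{sec:dual} is a variant of the periodic potential of \cite{AR}. The maximizers in \cite{ARS} split into a central block and two corner blocks, and the corner blocks solve the problem of \cite{AR}. When both $\phi$ and $\gamma$ are prescribed this splitting fails in general, because the same magnitudes may occur in concordant and in discordant pairs. Most of our work concerns this interaction.

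Section~\ref{sec:not} fixes the notation. Section~\ref{sec:family} constructs a family of copulas, and Section~\ref{sec:dual} shows that each member is the unique maximizer of a linear combination of $\rho$, $\phi$ and $\gamma$. Section~\ref{sec:region} shows that the family is large enough and derives the region. One algebraic identity is verified in the Appendix.

\section{Notation and preliminaries}\label{sec:not}

We write $\lambda$ for Lebesgue measure, $\xi^\pm:=\max\{\pm\xi,0\}$ for $\xi\in\R$, and $\nu^H$ for the push-forward of a measure $\nu$ under a map $H$. For background on copulas see \cite{DS}. If $(U,V)\sim C$, then
\begin{gather*}
\rho(C)=1-6\EX(U-V)^2,\qquad \phi(C)=1-3\EX|U-V|,\\
\gamma(C)=2\EX\big(|U+V-1|-|U-V|\big).
\end{gather*}
These functionals are affine and continuous, so $\Omega_{\phi,\gamma,\rho}$ is convex and compact.

Fix a scale $L>0$. Following \cite[Lemma 3.1]{ARS}, put $X=L(2U-1)$, $Y=L(2V-1)$ and
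$$
A=\min\{|X|,|Y|\},\qquad B=\max\{|X|,|Y|\},\qquad S=\sgn(XY).
$$
Let $P(C):=\EX(A;S=1)/L$ and $Q(C):=\EX(A;S=-1)/L$. From $|X\pm Y|=B\pm SA$ and $\EX(A+B)=L$ we get
\begin{equation}\label{eq:PQ}
\phi=3P-\tfrac12,\qquad\gamma=2(P-Q),\qquad\rho=\tfrac{3}{L^2}\EX(SAB).
\end{equation}
By \cite{KM},
$$
\Omega_{\phi,\gamma}=\big\{(p,q):p\ge-\tfrac12,\ \tfrac43p-\tfrac13\le q\le\min\{\tfrac43p+\tfrac16,\tfrac23p+\tfrac13\}\big\}.
$$
In terms of $P$ and $Q$ this is the trapezoid $P,Q\ge0$, $\frac14\le P+Q\le\frac12$. Replacing $U$ by $1-U$ changes the sign of $S$. This involution of $\C$ therefore acts as (cf.\ \cite[Lemma 3.4]{KLMS})
\begin{equation}\label{eq:refl}
(\phi,\gamma,\rho)\mapsto(\phi-\tfrac32\gamma,-\gamma,-\rho).
\end{equation}

A \emph{plan} on $[0,L]$ is a pair $(\pi_+,\pi_-)$ of measures on $\{(a,b):0\le a\le b\le L\}$ whose four marginals add up to $\lambda$ on $[0,L]$. Every copula yields a plan, namely $\frac L2$ times the law of $(A,B)$ on the events $\{S=\pm1\}$. Conversely, given a plan, draw $(A,B,S)$ according to $\frac2L(\pi_+,\pi_-)$ and let $(X,Y)$ be one of the four points $\pm(A,SB)$, $\pm(SB,A)$, each with probability $\frac14$. Then $X$ and $Y$ are uniform on $[-L,L]$. We call their copula \emph{the copula of the plan}.

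Our plans consist of finitely many segments. Each segment runs from a point $(a,b)$ to a point $(a',b')$ and carries a uniformly spread mass $\mu$. It is called positive ($S=1$) or negative ($S=-1$) according to whether it belongs to $\pi_+$ or $\pi_-$. With $D=b-Sa$ and $D'=b'-Sa'$, summation over the segments gives
\begin{equation}\label{eq:values}
\begin{gathered}
\phi=1-\frac{3}{2L^2}\sum\mu\,(D+D'),\qquad
\gamma=\frac{2\phi+1}{3}-\frac2{L^2}\sum_{S=-1}\mu\,(a+a'),\\
\rho=1-\frac1{L^3}\sum\mu\,(D^2+DD'+D'^2)
\end{gathered}
\end{equation}
for the copula of the plan.

Finally, for $t\in[0,1]$ let $O_t$ be the copula for which, with $L=1$, we have $Y=\sgn(|X|-t)X$. It is the ordinal sum with one central countermonotonic block of length $t$, and
\begin{equation}\label{eq:Ot}
\phi(O_t)=1-\tfrac32t^2,\qquad\gamma(O_t)=1-2t^2,\qquad\rho(O_t)=1-2t^3 .
\end{equation}

\section{A family of copulas supported on segments}\label{sec:family}

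\subsection{Special case: Five segments}

\begin{Example}\label{ex:five}
Let $L=2$, $z\in[0,\frac14]$ and $g=1-4z$. The following segments form a plan (see Figure~\ref{fig:ex}):
$$
\begin{array}{c|c|c|c}
S&\text{from}&\text{to}&\text{mass}\\ \hline
-1&(0,\frac32)&(g,1+2z)&g/2\\
-1&(1-3z,1-3z)&(1+z,1+z)&2z\\
+1&(0,\frac32)&(g,2-2z)&g/2\\
+1&(g,2-2z)&(1-3z,2-z)&z\\
+1&(1+z,2-z)&(1+2z,2)&z
\end{array}
$$
By eq.~\eqref{eq:values} its copula satisfies
\begin{equation}\label{eq:ex}
\phi=-\tfrac18+3z^2,\qquad\gamma=0,\qquad\rho=\tfrac18+\tfrac92z^2-8z^3 .
\end{equation}
The positive segments lie on a non-decreasing polygonal line, while the negative ones lie on a decreasing line and on the diagonal. The magnitudes in $[0,g]$ are used by both signs.
\end{Example}

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=2.4]
\draw (0,0) rectangle (2,2);
\draw[dotted] (0,0)--(2,2);
\draw[line width=1.2,red] (0,1.5)--(0.5,1.25) (0.625,0.625)--(1.125,1.125);
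\draw[line width=1.2,blue] (0,1.5)--(0.5,1.75)--(0.625,1.875) (1.125,1.875)--(1.25,2);
\node[below] at (1,0) {$a$};
\node[left] at (0,1) {$b$};
\end{tikzpicture}\hspace{1cm}
\begin{tikzpicture}[scale=1.2]
\draw (-2,-2) rectangle (2,2);
\draw[dotted] (-2,0)--(2,0) (0,-2)--(0,2);
\foreach \ang in {0,180}{
\begin{scope}[rotate=\ang]
\draw[line width=1.2,blue] (0,1.5)--(0.5,1.75)--(0.625,1.875) (1.125,1.875)--(1.25,2);
\draw[line width=1.2,blue] (1.5,0)--(1.75,0.5)--(1.875,0.625) (1.875,1.125)--(2,1.25);
\draw[line width=1.2,red] (0,-1.5)--(0.5,-1.25) (-1.5,0)--(-1.25,0.5) (0.625,-0.625)--(1.125,-1.125);
\end{scope}}
\node[below] at (0,-2) {$u$};
\node[left] at (-2,0) {$v$};
\end{tikzpicture}
\caption{The plan of Example~\ref{ex:five} for $z=\frac18$ (left) and the support of its copula (right). Positive segments are blue, negative ones red.}\label{fig:ex}
\end{figure}

\subsection{General case: The parameters}

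A \emph{parameter} $\omega$ consists of $n\in\N=\{1,2,\dots\}$, a sign $\eps\in\{-1,1\}$, and six numbers $g,x,y,z,v,w\ge0$ whose non-zero members all belong to one of the five triples
\begin{equation}\label{eq:triples}
(g,x,w),\quad(g,z,w),\quad(g,z,y),\quad(g,x,y),\quad(v,x,y).
\end{equation}
Put $N=n$ if $\eps=1$ and $N=n-1$ if $\eps=-1$. Let $j$ be the largest number in $[0,g]$ for which
$$
E:=xy-nj^2-(x+ny)j\ge0 .
$$
With the convention $0/0=0$ define
\begin{equation}\label{eq:def}
\begin{aligned}
h&=g-j,\qquad\Lambda=v(v+y)+\eps E,\\
d&=(2n+\tfrac\eps2)h+(2n+1)j+x+ny+2z+Nw,\qquad\theta=2d-j-y+w,\\
2k&=\frac{\Lambda^-}{3v+(2n-1)j+x+(n+1)y},\qquad
\delta=\frac{\min\{\Lambda^+,\frac12(d(\theta-d)+\eps xy)\}}{v+2nj+x+ny},\\
c&=v+2k,\qquad s=c+d,\qquad t=s-k+\tfrac\delta2,\qquad u=v+x+ny-2k,\\
\kappa&=2t-\theta=2v+2k+\delta+j+y-w,\qquad L=c+n\theta+\eps(ng+nw+x).
\end{aligned}
\end{equation}
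We call $\omega$ \emph{admissible} if $\theta>0$ and $L>0$. Multiplying the six numbers by a positive constant will only rescale the plan. Thus each choice of $n$, $\eps$ and a triple in \eqref{eq:triples} leaves two degrees of freedom. The numbers $\theta$ and $\kappa$ will be Lagrange multipliers, and $j,k,\delta$ are chosen so that two pieces of a dual potential agree at $s$.

\begin{Lemma}\label{lem:basic}
For every admissible $\omega$ the following assertions hold.
\begin{enumerate}
\item[(i)] $d(\theta-d)\ge xy$, $\delta\ge0$ and $jz=k\delta=0$. If $h+z>0$, then $v=k=\delta=0$. If $w>0$, then $j=k=\delta=c=0$ and $s=t$.
\item[(ii)] If $k>0$, then $\eps=-1$ and $v+4k+j\le x$. In particular, $u\ge0$ in all cases.
\item[(iii)] Let $w=0$. Then $0\le\kappa\le2s$. Moreover $\kappa\le u$, except possibly if $v>0$ and $k=0$, in which case $u=s$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) We have $d\ge y$ and $\theta-d\ge x$, which gives the first two claims. If $h>0$, then $v=0$, and $E=0$ by maximality of $j$. If $z>0$ or $w>0$, then $v=xy=0$ and hence $j=E=0$. The remaining claims follow from \eqref{eq:def}.

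(ii) Here $\Lambda<0$, so $\eps=-1$ and $y>0$. Dropping non-negative terms from the equation defining $k$ gives $(4k+j+v)y\le xy$.

(iii) Clearly $\kappa\ge0$, $u\le s$ and $u-\kappa=x+(n-1)y-v-4k-\delta-j$. For $k>0$ this is non-negative by (i) and (ii). For $k=v=0$ we have $(\delta+j)(x+ny)\le xy$, so $\delta+j\le x$ (if $x=y=0$, then $j=\delta=0$), and again $\kappa\le u$. For $k=0<v$ we have $u=s$ and $\delta s\le d(\theta-d)\le s\theta$, so $\kappa=2s-\theta+\delta\le2s$.
\end{proof}

\subsection{General case: The plan}

Fix an admissible $\omega$. Starting at $(c,s)$, draw the polygonal line whose ten successive increments $(\alpha,\beta)$ are listed in Table~\ref{tab:steps}; some of them are zero. The $\alpha$'s add up to $d$ and the $\beta$'s to $\theta-d$, so the line ends at $(s,c+\theta)$. Extend it to a bi-infinite non-decreasing polygonal line $\TT$ by requiring
\begin{equation}\label{eq:inv}
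(a,b)\in\TT\iff(b,a+\theta)\in\TT .
\end{equation}

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.2}
$\begin{array}{|c|ccc|ccc|}
\hline
&\multicolumn{3}{c|}{\eps=1}&\multicolumn{3}{c|}{\eps=-1}\\
\text{step}&\alpha&\beta&\sigma&\alpha&\beta&\sigma\\ \hline
1&nh&(n+\frac12)h&\frac n2h&nh&(n-\frac12)h&\frac n2h\\
2&nj&nj&0&(n+1)j&nj&j\\
3&x/2&x/2&0&z&z&z\\
4&nw&(n+1)w&nw&ny&(n-1)y&0\\
5&x/2&x/2&0&z&z&z\\ \hline
6&z&z&z&x/2&x/2&0\\
7&ny&(n-1)y&0&(n-1)w&nw&(n-1)w\\
8&z&z&z&x/2&x/2&0\\
9&(n+1)j&nj&j&nj&nj&0\\
10&(n+\frac12)h&nh&\frac{n+1}2h&(n-\frac12)h&nh&\frac{n-1}2h\\ \hline
\end{array}$
\caption{The increments $(\alpha,\beta)$ of $\TT$ and the initial masses $\sigma$.}\label{tab:steps}
\end{table}

Put $m=n+N$ for steps 1--5 and $m=n+N-1$ for steps 6--10. In every row of the table
\begin{equation}\label{eq:balance}
0\le\sigma\le\alpha,\qquad\sigma+\lfloor m/2\rfloor\alpha=\lceil m/2\rceil\beta .
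\end{equation}
For a given step let $I_0$ and $I_1$ be its projections to the first and second axis, and set
$$
I_{i+2}=I_i+\theta,\qquad\mu_{2i}=\sigma+i(\alpha-\beta),\qquad\mu_{2i-1}=\alpha-\mu_{2i}.
$$

\begin{Definition}\label{def:plan}
The pair $\pi_\omega$ consists of the following segments.
\begin{enumerate}
\item[(a)] For each of the ten steps and $0\le i<m$, the increasing diagonal of $I_i\times I_{i+1}$ is a positive segment of mass $\mu_i$. These segments lie on $\TT$.
\item[(b)] The segment from $(0,s-k)$ to $(2k,s)$ is positive and has mass $k$.
\item[(c)] Let $\ell=\frac12(u-\kappa^+)^+$. Let $\NN$ be the polygonal line that starts at $(0,s-k)$ and has the following five increments. They are negative segments with the indicated masses.
$$
\begin{array}{c|c|c}
&\text{increment}&\text{mass}\\ \hline
\text{N1}&(2k,-k)&k\\
\text{N2}&(nh,-(n+\frac\eps2)h)&nh/2\\
\text{N3}&(nj,-(n+1)j)\text{ if }\eps=1,\quad((n+1)j,-nj)\text{ if }\eps=-1&nj\\
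\text{N4}&(z,-z)&0\\
\text{N5}&(\ell,-\ell)&\ell
\end{array}
$$
Denote the initial point of N5 by $(a_1,b_1)$ and its end point by $(a_*,b_*)$. Note that $b_1-a_1=u+Nw$.
\item[(d)] If $w=0$, the segment from $(a_*,a_*)$ to $(b_*,b_*)$ is negative and has mass $\frac12(b_*-a_*)=\frac12\min\{u,\kappa\}$.
\end{enumerate}
\end{Definition}

\begin{Lemma}\label{lem:plan}
For every admissible $\omega$ we have $s\le L$, and $\pi_\omega$ is a plan on $[0,L]$.
\end{Lemma}

\begin{proof}
The intervals $I_i$, $i\ge0$, ordered first by $i$ and then by the number of the step, are consecutive. Those with $i=0$ tile $[c,s]$. By \eqref{eq:def}, $L$ is the right end point of the interval $I_{n+N}$ of step 5. Hence the intervals $I_1,\dots,I_m$ of the ten steps tile $[s,L]$.

For each step we have $\mu_{i-1}+\mu_i=\lambda(I_i)$ for $i\ge0$, and $\mu_m=0$ by \eqref{eq:balance}. The numbers $\mu_{-1},\mu_0,\mu_m,\mu_{m+1}$ are thus non-negative. The $\mu_i$ with indices of equal parity form an arithmetic progression, so $\mu_i\ge0$ for $0\le i\le m$. It follows that the marginals of the segments in (a) add up to $\lambda$ on $[s,L]$, plus a uniformly spread mass $\sigma$ on each $I_0$. It remains to check that (b)--(d) complete the latter masses to $\lambda$ on $[0,s]$.

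Suppose that $c=0$. Then N2 puts mass $nh/2$ on the intervals $I_0$ of steps 1 and 10, and N3 puts mass $nj$ on those of steps 2 and 9. In all four cases this mass equals $\alpha-\sigma$. The intervals of the steps involving $z$ or $w$ have $\sigma=\alpha$ and receive nothing more. Those of the steps involving $x$ or $y$ have $\sigma=0$ and are filled by N5 and (d).

Suppose that $c>0$, so that $h=z=w=0$. Then (b) and N1 fill $[0,2k]$ and $[s-2k,s]$, while N5 and (d) fill $[a_1,b_1]$. If $j=0$, these intervals tile $[0,s]$ and all $\sigma$ vanish. If $j>0$, then $c=2k$ and $\eps=-1$. In this case N3 fills $[b_1,s-2k]$ and puts mass $nj$ on $[2k,a_1]$. The latter is the interval $I_0$ of step 2, which is the only step with $\sigma>0$, and $nj=\alpha-\sigma$.
\end{proof}

We denote the copula of $\pi_\omega$ by $C_\omega$. Example~\ref{ex:five} is the case $n=1$, $\eps=-1$, $(g,z,y)=(1-4z,z,4z)$.

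\begin{Remark}\label{rem:values}
Eq.~\eqref{eq:values} expresses $\phi(C_\omega)$, $\gamma(C_\omega)$ and $\rho(C_\omega)$ by a number of terms that does not grow with $n$. Indeed, for a fixed step the segments in (a) with even $i$ all have the same values $D,D'$ as the step itself, and those with odd $i$ have the values $\theta-D,\theta-D'$. Their total masses are, respectively,
$$
\lceil\tfrac m2\rceil\sigma+\binom{\lceil m/2\rceil}{2}(\alpha-\beta)
\quad\text{and}\quad
\lfloor\tfrac m2\rfloor(\alpha-\sigma)-\binom{\lfloor m/2\rfloor+1}{2}(\alpha-\beta).
$$
\end{Remark}

\section{A proof of optimality via dual potentials}\label{sec:dual}

For $\theta,\kappa\in\R$ put
$$
J_{\theta,\kappa}(C):=\tfrac13\rho(C)-\theta P(C)+\kappa Q(C),\qquad\Psi(a,b):=a\max\{b-\theta,\kappa-b\}.
$$
The first term in the maximum is the larger one if, and only if $b>t:=\frac12(\theta+\kappa)$. We first give a criterion for a copula to be the only maximizer of $J$ and then verify it for $C_\omega$.

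\subsection{A criterion for unique optimality}

The inequality in the next lemma is weak Kantorovich duality, as used in \cite{AR,ARS}. The uniqueness argument is of the kind known for doubly stochastic measures with acyclic support (see \cite{HW}).

\begin{Lemma}\label{lem:crit}
Let $(\pi_+,\pi_-)$ be a plan on $[0,L]$ and let $F:[0,L]\to\R$ be Lipschitz continuous. Suppose that
\begin{gather}
F(a)+F(b)\ge\Psi(a,b)\qquad\text{for }0\le a\le b\le L,\label{eq:feas}\\
F(a)+F(b)=\begin{cases}a(b-\theta)&\pi_+\text{-a.e.},\\ a(\kappa-b)&\pi_-\text{-a.e.}\end{cases}\label{eq:contact}
\end{gather}
Then the copula of the plan is the unique maximizer of $J_{\theta/L,\kappa/L}$ on $\C$.
\end{Lemma}

\begin{proof}
By \eqref{eq:PQ} and \eqref{eq:feas}, every copula $C$ satisfies
\begin{equation}\label{eq:weak}
\begin{aligned}
L^2J_{\theta/L,\kappa/L}(C)&=\EX\big(A(B-\theta);S=1\big)+\EX\big(A(\kappa-B);S=-1\big)\\
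&\le\EX\Psi(A,B)\le\EX\big(F(A)+F(B)\big)=\frac2L\int_0^LF\,d\lambda .
\end{aligned}
\end{equation}
By \eqref{eq:contact} the copula of the plan attains this bound. Hence every maximizer has $S=\sgn(B-t)$ and $F(A)+F(B)=\Psi(A,B)$ almost surely.

Let $b\in(0,L)\setminus\{t\}$ be a point of differentiability of $F$. We claim that at most one $a\in[0,b]$ gives equality in \eqref{eq:feas}. If some $a<b$ does, then varying $b$ yields $F'(b)=\sgn(b-t)\,a$, which determines $a$. Suppose that equality also holds at $(b,b)$. If $b>t$, then \eqref{eq:feas} for the pairs $(b,b')$ with $b'\downarrow b$ gives $F'(b)\ge b>a$, a contradiction. If $b<t$, then \eqref{eq:feas} on the diagonal gives $F'(b)=\frac\kappa2-b$, so $b-a=\frac\kappa2>0$. On the other hand,
$$
2a(\kappa-b)=2F(a)+2F(b)\ge a(\kappa-a)+b(\kappa-b)
$$
means $b-a\ge\kappa$, again a contradiction. Since the law of $B$ is absolutely continuous, there is a Borel function $H$ with $0\le H(b)\le b$, depending only on $F,\theta,\kappa$, such that $A=H(B)$ almost surely under every maximizer.

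Now regard $(1,X)$ and $(2,Y)$ as points of $\{1,2\}\times[-L,L]$. Let $\nu$ be the law of the one whose second coordinate has the larger modulus, taking $(1,X)$ in case of a tie. The other point is its image under
$$
\hat H(i,\xi)=\big(3-i,\ \sgn(\xi)\sgn(|\xi|-t)H(|\xi|)\big).
$$
Thus $\nu$ determines the copula, and $\nu+\nu^{\hat H}$ is the same for all maximizers. The difference $\eta$ of the laws $\nu$ of two maximizers therefore satisfies $\eta=-\eta^{\hat H}$. This implies $|\eta|\le|\eta|^{\hat H}$, with equality because the total masses agree. Integrating $|\xi|$ shows that $\eta$ is concentrated on $\{H(|\xi|)=|\xi|\}$. By the rule for ties, $\eta$ is then concentrated on $\{i=1\}$ and $\eta^{\hat H}$ on $\{i=2\}$. So $\eta=0$.
\end{proof}

\subsection{Construction of the potential}

Fix an admissible $\omega$. The line $\TT$ is non-decreasing and both its projections equal $\R$. Hence there is a convex function $f:\R\to\R$ with subdifferential $\partial f(a)=\{b-\theta:(a,b)\in\TT\}$. By \eqref{eq:inv} we also have $\partial f(b)=\{a:(a,b)\in\TT\}$. So $f$ has the same subdifferential as $b\mapsto f^*(b-\theta)$, where $f^*$ is the convex conjugate. After adding a suitable constant to $f$ the two functions coincide, and Young's inequality becomes
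\begin{equation}\label{eq:young}
f(a)+f(b)\ge a(b-\theta)\quad\text{for all }a,b\in\R,\quad\text{with equality on }\TT .
\end{equation}

\begin{Lemma}\label{lem:neg}
If $w>0$, then $F=f$ satisfies \eqref{eq:feas} and \eqref{eq:contact} for $\pi_\omega$.
\end{Lemma}

\begin{proof}
Here $c=j=k=y=0$, $s=t$, $\ell=x/2$ and $xz=0$. In view of \eqref{eq:young} we must show that $\Gamma(a,b):=f(a)+f(b)-a(\kappa-b)$ is non-negative for $0\le a\le b\le t$ and vanishes on the negative segments with positive mass.

These segments form the initial part of $\NN$, from $(0,t)$ to
$$
(a_0,b_0):=\big(nh+\tfrac x2,\ t-(n+\tfrac\eps2)h-\tfrac x2\big).
$$
Read Table~\ref{tab:steps} forwards from $(0,t)$ and backwards from $(t,\theta)$. This shows that each point $(a,b)$ of this part satisfies $(a,2t-b)\in\TT$ and $(b,\theta-a)\in\TT$, that is, $\kappa-b\in\partial f(a)$ and $-a\in\partial f(b)$. Consequently $\Gamma$ is constant along this part, with value $\Gamma(0,t)=0$ by \eqref{eq:young}, and each such point minimizes $\Gamma$ in either variable. Hence $\Gamma(a,b)\ge0$ whenever $a\le a_0$ or $b\ge b_0$.

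The steps of $\TT$ between $(a_0,2t-b_0)$ and $(b_0,\theta-a_0)$ are those involving $z$ or $w$, and they satisfy $\beta\ge\alpha$. For $a,b\in[a_0,b_0]$ we therefore have
\begin{align*}
f(a)&\ge f(a_0)+(\kappa-b_0)(a-a_0)+\tfrac12(a-a_0)^2,\\
f(b)&\ge f(b_0)-a_0(b-b_0)+\tfrac12(b-b_0)^2 .
\end{align*}
Adding these inequalities gives $\Gamma(a,b)\ge\frac12(a-a_0+b-b_0)^2\ge0$.
\end{proof}

For $w=0$ we have to modify $f$ on $[0,s]$.

\begin{Lemma}\label{lem:pos}
If $w=0$, then some Lipschitz continuous function $F$ satisfies \eqref{eq:feas} and \eqref{eq:contact} for $\pi_\omega$.
\end{Lemma}

\begin{proof}
\emph{Step 1: The interval $[0,s-k]$.} The line $\NN$ is the graph of a decreasing bijection from $[0,a_*]$ onto $[b_*,s-k]$. Define a Lipschitz function $F$ on $[0,s-k]$ by
\begin{equation}\label{eq:F}
\begin{gathered}
F(\xi)=\tfrac12\xi(\kappa-\xi)\quad\text{for }\xi\in[a_*,b_*],\\
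F'(a)=\kappa-b,\quad F'(b)=-a\quad\text{along }\NN .
\end{gathered}
\end{equation}
Put $G(\xi)=F(\xi)-\frac12\xi(\kappa-\xi)$. Since $s-k\le t$, ineq.~\eqref{eq:feas} for $b\le s-k$ reads $F(a)+F(b)\ge a(\kappa-b)$, or equivalently
\begin{equation}\label{eq:G}
G(a)+G(b)\ge\tfrac12(b-a)(b-a-\kappa).
\end{equation}
Equality holds on the segment (d). If $u<\kappa$, then by Lemma~\ref{lem:basic}(iii) the line $\NN$ is a single point without mass, $s=u$ and $G=0$, so \eqref{eq:G} is clear.

Let $u\ge\kappa$, so that $b_*-a_*=\kappa$. Then equality holds in \eqref{eq:G} at $(a_*,b_*)$, and by \eqref{eq:F} along all of $\NN$. For $a\le a_*$ the function $b\mapsto F(b)+ab$ is convex on $[b_*,s-k]$ and stationary where $(a,b)\in\NN$. This proves \eqref{eq:G} for $a\le a_*$, $b\ge b_*$. Along $\NN$ we have $G'(b)=-G'(a)=b-a-\frac\kappa2\ge0$, so $G\ge0$, which proves \eqref{eq:G} for $b-a\le\kappa$. If $b-a>\kappa$, replace $(a,b)$ by $(\min\{a,a_*\},\max\{b,b_*\})$. This does not increase the left side of \eqref{eq:G} and does not decrease the right side. Hence \eqref{eq:G} holds in all cases.

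\emph{Step 2: The interval $[0,s]$.} If $k>0$, then $t=s-k$, and we set $F(t+\xi):=F(t-\xi)$ for $0\le\xi\le k$. By N1,
\begin{equation}\label{eq:Fk}
F'(b)=2(b-t)\qquad\text{on }[s-2k,s].
\end{equation}
We have $\Psi(a,t+\xi)=a(\kappa-(t-\xi))$. So Step 1 gives \eqref{eq:feas} at $(a,t+\xi)$ for $a\le t-\xi$, with equality on the segment (b). For $|a-t|\le\xi$ the derivative of $F(a)-\Psi(a,t+\xi)$ with respect to $a$ is at least $t-3k-\kappa\ge u-\kappa\ge0$. Thus \eqref{eq:feas} holds whenever $b\le s$.

\emph{Step 3: The shape of $e:=F-f$ on $[c,s]$.} As $w=0$, the ten steps form the graph of a continuous function $T:[c,s]\to[s,c+\theta]$, and $f'=T-\theta$ on $(c,s)$. For $(a,b)$ moving along $\NN$ we get
\begin{equation}\label{eq:eprime}
e'(a)=2t-b-T(a),\qquad e'(b)=\theta-a-T(b),
\end{equation}
each formula being used only where its argument lies in $[c,s]$. By Lemma~\ref{lem:basic}(ii), $T$ has slope $1$ on $[s-2k,s]$. Together with \eqref{eq:Fk} this gives
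\begin{equation}\label{eq:ek}
e'(b)=b-s-v\le0\qquad\text{on }(s-2k,s).
\end{equation}
At the end point $(2k,s-2k)$ of N1 the second expression in \eqref{eq:eprime} equals $-c$. If $c\le a_*$, then at $a=c$ the first expression is at least $2t-(s-2k)-s=\delta$, with equality for $v=0$. Comparing $\NN$ with Table~\ref{tab:steps} shows how the two expressions evolve.
\begin{itemize}
\item N2 and N4 are non-degenerate only if $c=\delta=0$, and N4 only if in addition $j=0$. Along them both expressions vanish.
\item N3 is non-degenerate only if $v=0$. For $\eps=1$, the first expression grows linearly from $\delta$ to $\delta+j$ and the second vanishes. For $\eps=-1$, the first vanishes and the second falls linearly from $-2k$ to $-2k-j$.
\item Along N5 the first expression does not decrease and the second does not increase, because $T$ has slope at most $1$ on $[a_1,b_1]\cap[c,s]$.
\end{itemize}
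Therefore $e$ is non-decreasing to the left of $a_*$ and non-increasing to the right of $b_*$. On $[a_*,b_*]\cap[c,s]$ it is concave, since $F$ is concave there and $f$ is convex.

\emph{Step 4: Comparison of $F$ and $f$.} The definitions of $j$, $k$ and $\delta$ imply
\begin{equation}\label{eq:match}
e(s)=0,\qquad\text{and}\qquad e(c)=0\ \text{ if }v=0 ;
\end{equation}
the calculation is carried out in the Appendix. Since $(c,s)\in\TT$, Step 2 yields $e(c)=F(c)+F(s)-c(s-\theta)\ge0$ in every case. By Step 3 it follows that $e\ge0$ on $[c,s]$.

Steps with $\sigma>0$ occur only for $v=0$. By the first two items of Step 3, the interval $I_0$ of such a step is contained in an interval with end point $c$ or $s$ on which $e'=0$. So $F=f$ on these intervals $I_0$.

\emph{Step 5: The interval $[0,L]$.} Set $F:=f$ on $[s,L]$. By \eqref{eq:match}, $F$ is Lipschitz continuous on $[0,L]$. Step 4 and \eqref{eq:young} give \eqref{eq:contact} on the segments (a), and the other segments were treated in Steps 1 and 2. It remains to prove \eqref{eq:feas} for $b\ge s$. Note that $F'\ge c\ge0$ almost everywhere on $[s,L]$, because $c\in\partial f(s)$.

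The inequality $F(a)+F(b)\ge a(b-\theta)$ follows for $a\ge c$ from $F\ge f$ and \eqref{eq:young}. For $a\le c$ it follows from the case $b=s$, since $F(b)-ab$ is non-decreasing on $[s,L]$.

For the inequality $F(a)+F(b)\ge a(\kappa-b)$, observe that $F(b)+ab$ is non-decreasing on $[s,L]$. So it suffices to consider $b=\max\{a,s\}$. The case $b=s$ is covered by Step 2. The case $a=b\ge s$ follows from it, since $\kappa\le2s$ makes $2F(b)-b(\kappa-b)$ non-decreasing on $[s,L]$.
\end{proof}

By Lemmas \ref{lem:crit}--\ref{lem:pos}, $C_\omega$ is the unique maximizer of $J_{\theta/L,\kappa/L}$. Using \eqref{eq:PQ} we can state this as follows.

\begin{Theorem}\label{thm:tangent}
For every admissible $\omega$ and every $C\in\C$,
\begin{equation}\label{eq:tangent}
\rho(C)\le\rho(C_\omega)+\frac{\theta-\kappa}{L}\big(\phi(C)-\phi(C_\omega)\big)+\frac{3\kappa}{2L}\big(\gamma(C)-\gamma(C_\omega)\big),
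\end{equation}
with equality if, and only if $C=C_\omega$.
\end{Theorem}

\section{The exact region}\label{sec:region}

\subsection{The range of the multipliers}

We now show that \eqref{eq:tangent} provides all the supporting planes that are needed.

\begin{Lemma}\label{lem:cover}
Let $\theta_0>0$ and $\kappa_0\in\R$ satisfy $t_0:=\frac12(\theta_0+\kappa_0)<1$. Then there is an admissible $\omega$ with $\theta/L=\theta_0$ such that either $\kappa/L=\kappa_0$, or $\kappa/L>\kappa_0$ and $Q(C_\omega)=0$.
\end{Lemma}

\begin{proof}
For fixed $(n,\eps)$ let $\mathbf g,\mathbf x,\mathbf y,\mathbf z,\mathbf v,\mathbf w$ denote the parameters in which the indicated number is $1$ and the other five vanish.

(i) Let $\kappa_0\le0$. For $y=v=0$ the quantities
$$
\theta=(4n+\eps)g+2x+4z+(2N+1)w,\qquad L=n\theta+\eps(ng+nw+x),\qquad\kappa=-w
$$
are linear. Hence $(L/\theta,\kappa/\theta)$ maps each of the first two cones in \eqref{eq:triples} onto the triangle spanned by the images of its generators. The images of $\mathbf z,\mathbf g,\mathbf x,\mathbf w$ are
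$$
(n,0),\quad\Big(n+\frac{\eps n}{4n+\eps},0\Big),\quad\Big(n+\frac\eps2,0\Big),\quad V_N:=\Big(N+\frac N{2N+1},\frac{-1}{2N+1}\Big).
$$
For $N\ge1$ the four triangles belonging to $(n,\eps)=(N,1)$ and $(N+1,-1)$ fill the triangle with vertices $(N,0)$, $(N+1,0)$, $V_N$. For $N=0$ the two triangles fill the one with vertices $(\frac12,0)$, $(1,0)$, $V_0=(0,-1)$, whose side from $V_0$ to $(\frac12,0)$ lies on the line $t=L$. Since $t_0<1$, the point $(1/\theta_0,\kappa_0/\theta_0)$ either belongs to one of these triangles or lies vertically below the polygonal line
$$
V_0,\ (1,0),\ V_1,\ (2,0),\ V_2,\ \dots
$$
This line is the image of the parameters with $g=x=y=v=0$, whose plans have no negative mass. The assertion follows.

(ii) Let $\kappa_0>0$, so that $\theta_0/2<t_0<1$. For each $(n,\eps)$ the triangles $\mathbf{gzy}$, $\mathbf{gxy}$ and $\mathbf{vxy}$ form a closed topological disc $K_{n,\eps}$ whose boundary passes through $\mathbf z,\mathbf g,\mathbf x,\mathbf v,\mathbf y$ in this order. All its points except $\mathbf v$ are admissible, and at $\mathbf v$ the formulas \eqref{eq:def} give $\theta=0$ and $t=L=1$. The map $\Phi=(\theta/L,t/L)$ is continuous on $K_{n,\eps}$. Indeed, $j$ is the minimum of $g$ and the non-negative root of a quadratic equation, and $k,\delta$ are continuous because $|\Lambda|\le(v+x+y)^2$ while their denominators are at least $v+x+y$.

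On the edges $\mathbf{zy}$ and $\mathbf{yv}$ the map $\Phi$ does not depend on $\eps$. On the edge $\mathbf{xv}$ we have
$$
\theta=2x,\qquad t=v+x+\frac{\min\{v^2,x^2/2\}}{2(v+x)},\qquad L=v+(2n+\eps)x,
$$
which is the same for $(n,1)$ and $(n+1,-1)$. Choose $n_0$ with $\theta_1:=2/(2n_0+1)<\theta_0$, and glue $K_{1,-1},K_{1,1},K_{2,-1},\dots,K_{n_0,1}$ successively along these edges. The result is a disc on which $\Phi$ is continuous. Its boundary consists of three arcs:
\begin{itemize}
\item the edge $\mathbf{vx}$ of $K_{1,-1}$, along which $\Phi$ runs from $(0,1)$ to $(2,1)$ in the half-plane $t/L\ge1$;
\item all edges $\mathbf{xg}$ and $\mathbf{gz}$, along which $\kappa=0$, so that $\Phi$ runs from $(2,1)$ to $(\theta_1,\theta_1/2)$ on the line $t=\theta/2$;
\item the edge $\mathbf{xv}$ of $K_{n_0,1}$, along which $\Phi$ runs from $(\theta_1,\theta_1/2)$ to $(0,1)$ in the half-plane $\theta/L\le\theta_1$.
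\end{itemize}
Each of the three image arcs lies in a convex set not containing $(\theta_0,t_0)$, so it can be deformed into its chord without meeting this point. The chords bound a triangle with $(\theta_0,t_0)$ in its interior. The image of the boundary thus has winding number $\pm1$ around $(\theta_0,t_0)$, and $\Phi$ attains this value. As $\theta_0>0$, it does so at an admissible parameter.
\end{proof}

\subsection{The sharp bounds}

For $(p,q)\in\Omega_{\phi,\gamma}$ put
$$
\overline\rho(p,q):=\max\{\rho(C):C\in\C,\ \phi(C)=p,\ \gamma(C)=q\}.
$$

\begin{Theorem}\label{thm:main}
The graph of $\overline\rho$ is the set of all triples $(\phi(C),\gamma(C),\rho(C))$ with
$$
C\in\{C_\omega:\omega\text{ admissible}\}\cup\{O_t:t\in[0,1]\};
$$
these triples are given by eqs.~\eqref{eq:values} and \eqref{eq:Ot}. Furthermore
$$
\Omega_{\phi,\gamma,\rho}=\Big\{(p,q,r):(p,q)\in\Omega_{\phi,\gamma},\ -\overline\rho\big(p-\tfrac32q,-q\big)\le r\le\overline\rho(p,q)\Big\}.
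$$
For every $(p,q)\in\Omega_{\phi,\gamma}$ each of the two bounds is attained by exactly one copula with $\phi=p$ and $\gamma=q$.
\end{Theorem}

\begin{proof}
By Theorem~\ref{thm:tangent}, each $C_\omega$ is the unique maximizer of $\rho$ among the copulas with the same values of $\phi$ and $\gamma$. The same holds for $O_t$. To see this take $L=1$. On the side $P+Q=\frac12$ of the trapezoid we have $A=B$ almost surely, so
$$
\tfrac13\rho-\tfrac t2\gamma=\EX\big(S|X|(|X|-t)\big),
$$
and this is maximal if, and only if $S=\sgn(|X|-t)$ almost surely. By \eqref{eq:Ot} the copulas $O_t$ cover this side. We show that the copulas $C_\omega$ cover the rest of $\Omega_{\phi,\gamma}$.

\emph{Interior points.} Let $C$ attain $\overline\rho(p,q)$ at an interior point, so that $P(C)>0$, $Q(C)>0$ and $P(C)+Q(C)<\frac12$. The concave function $\overline\rho$ has a supergradient at $(p,q)$. Hence $C$ maximizes $J_{\theta_0,\kappa_0}$ on $\C$ for some $\theta_0,\kappa_0\in\R$. Put $t_0=\frac12(\theta_0+\kappa_0)$ and let $(\pi_+,\pi_-)$ be the plan of $C$ on $[0,1]$.

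If $t_0\ge1$, the first line of \eqref{eq:weak} shows that the plan $(0,\pi_++\pi_-)$ gives a strictly larger value, because $P(C)>0$. So $t_0<1$.

Suppose that $\theta_0\le0$. Put $\psi(\xi)=\max\{\xi-\theta_0,\kappa_0-\xi\}$ and $F(\xi)=\frac12\xi\psi(\xi)$. Since $\psi$ is $1$-Lipschitz and $\psi(b)\ge b$, for $0\le a\le b$ we have
$$
2\big(F(a)+F(b)-a\psi(b)\big)=a\big(\psi(a)-\psi(b)\big)+(b-a)\psi(b)\ge(b-a)^2 .
$$
Thus \eqref{eq:weak} applies, and its bound is attained by one of the copulas $O_t$. Every maximizer then has $A=B$ almost surely, which contradicts $P(C)+Q(C)<\frac12$. So $\theta_0>0$.

Let $\omega$ be given by Lemma~\ref{lem:cover}. In the second alternative of that lemma, $Q(C)>0$ would give
$$
J_{\theta_0,\kappa_0}(C)<J_{\theta_0,\kappa/L}(C)\le J_{\theta_0,\kappa/L}(C_\omega)=J_{\theta_0,\kappa_0}(C_\omega),
$$
which is impossible. So $\kappa/L=\kappa_0$, and $C=C_\omega$ by Theorem~\ref{thm:tangent}.

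\emph{The three remaining sides.} We use the notation of the proof of Lemma~\ref{lem:cover}. By \eqref{eq:values}, $P(C_\omega)$ and $Q(C_\omega)$ are continuous along each of the following paths.

For $(n,\eps)=(1,-1)$ and $\omega$ on the edges $\mathbf{xg}$ and $\mathbf{gz}$ we have $L=2g+x+4z$, and all mass of $\pi_\omega$ lies in $\{a\le L/2\le b\}$. Thus $A$ is uniform on $[0,L/2]$ and $P+Q=\frac14$. As $P=0$ at $\mathbf x$ and $Q=0$ at $\mathbf z$, the side $P+Q=\frac14$ is covered.

For $(n,\eps)=(1,-1)$ and $\omega\ne\mathbf v$ on the edge $\mathbf{xv}$ there is no positive mass. For $v=0$ we have $Q=\frac14$. For $v=x$ we have $\kappa\ge u$, hence $A=B$ and $Q=\frac12$. So the side $P=0$ is covered.

On the edges $\mathbf{zw}$ with $(n,\eps)\ne(1,-1)$ we have $Q=0$. They correspond to the polygonal line $(1,0),V_1,(2,0),\dots$ They join to a continuous path of copulas, because $(\theta/L,\kappa/L)$ determines $C_\omega$. At $\mathbf z$ we have $L=4n$ and $B-A=2$, so $\phi=1-\frac3{4n}$. Hence the side $Q=0$, on which $\frac14\le\phi\le1$, is covered except for its end point $\phi=1$, which belongs to $O_0$.

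This proves the assertions on the upper bound. Those on the lower bound follow from the involution \eqref{eq:refl}, and convex combinations attain all values in between.
\end{proof}

\begin{Remark}
If $\kappa=0$, then ineq.~\eqref{eq:tangent} does not involve $\gamma$, so by uniqueness $C_\omega$ is one of the maximizers of $\rho$ given $\phi$ found in \cite{AR}. If $\kappa=\theta$, it does not involve $\phi$, and $C_\omega$ is one of the maximizers of $\rho$ given $\gamma$ found in \cite{ARS}. The reflections of the $O_t$ are the copulas that attain the lower bound of \eqref{eq:old} in \cite{KS,TST}.
\end{Remark}

We conclude with a case in which the parameter is easily eliminated.

\begin{Corollary}\label{cor:zero}
Let $p\in[-\frac18,\frac1{16}]$. There is a copula with $\phi=p$, $\gamma=0$ and $\rho=r$ if, and only if
$$
|r|\le\frac5{16}+\frac32p-\frac{\sqrt6}{36}(1+8p)^{3/2}.
$$
\end{Corollary}

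\begin{proof}
By Theorem~\ref{thm:main} the condition is $|r|\le\overline\rho(p,0)$. The copulas of Example~\ref{ex:five} are of the form $C_\omega$, so it remains to insert $z=\sqrt{(1+8p)/24}$ into \eqref{eq:ex}.
\end{proof}

In particular, $\phi=\gamma=0$ allows exactly the values $|\rho|\le\frac5{16}-\frac{\sqrt6}{36}\approx0.244$. The condition $\phi=0$ alone allows $\frac29\sqrt3-1\le\rho\le\frac38-\frac{\sqrt6}{36}\approx0.307$ by \cite[Corollary 1.2]{AR}. The condition $\gamma=0$ alone allows $|\rho|\le(144+9\sqrt6)/500\approx0.332$ by \cite[Corollary 2.4]{ARS}. Hence $\Omega_{\phi,\gamma,\rho}$ is strictly smaller than the set of triples that satisfy all three pairwise constraints.

\section*{Appendix: Complementary calculations for Section \ref{sec:dual}}

We prove \eqref{eq:match}, using Steps 1--3 of the proof of Lemma~\ref{lem:pos}. Throughout, $w=0$. Integrating $G'(b)=-G'(a)=b-a-\frac\kappa2$ along N5 gives
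\begin{equation}\label{eq:Gb}
G(a_1)=G(b_1)=\tfrac14u(u-\kappa)^+ .
\end{equation}

\emph{The case $v=0$.} Here $c=2k$ and $u\ge\kappa$. The point $(c,s)$ is the initial point of $\NN$ if $k=0$, and the end point of the segment (b) if $k>0$. In both cases $F(c)+F(s)=c(s-\theta)=f(c)+f(s)$. So $e(c)=-e(s)$, and it suffices to show $e(c)=e(s)$.

If $\eps=1$, then $k=0$, and Step 3 gives
$$
e(a_1)-e(c)=nj\big(\delta+\tfrac j2\big),\qquad e(b_1)=e(s),\qquad T(b_1)-\theta=-a_1 .
$$
On $[a_1,b_1]$ the function $T$ has slope $1$ on an initial interval of length $x$ and slope $1-\frac1n$ on the remaining length $ny$. Together with \eqref{eq:Gb} this yields
\begin{align*}
f(b_1)-f(a_1)&=-a_1u-\tfrac12u^2+\tfrac12ny^2+xy,\\
F(b_1)-F(a_1)&=\tfrac12u(\kappa-2a_1-u).
\end{align*}
Using $u=x+ny$ and $\kappa=\delta+j+y$ we obtain
$$
2\big(e(s)-e(c)\big)=nj(2\delta+j)+(\delta+j)(x+ny)-xy=\delta(2nj+x+ny)-E .
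$$
This vanishes by the definition of $\delta$, since $\Lambda=E\le xy\le\frac12(d(\theta-d)+xy)$.

If $\eps=-1$, then $\delta=0$, and Step 3, including \eqref{eq:ek}, gives
$$
e(a_1)=e(c),\qquad e(b_1)-e(s)=2k^2+nj\big(2k+\tfrac j2\big),\qquad T(a_1)-\theta=\kappa-b_1 .
$$
On $[a_1,b_1]$ the function $T$ now has slope $1-\frac1n$ on an initial interval of length $ny$ and slope $1$ on the remaining length $x-2k$. Hence
\begin{align*}
f(b_1)-f(a_1)&=(\kappa-b_1)u+\tfrac12u^2-\tfrac12ny^2-(x-2k)y,\\
F(b_1)-F(a_1)&=\tfrac12u(\kappa-2b_1+u).
\end{align*}
Using $u=x+ny-2k$ and $\kappa=2k+j+y$ we obtain
\begin{align*}
2\big(e(c)-e(s)\big)&=4k^2+nj(4k+j)+(2k+j)u-(x-2k)y\\
&=2k\big((2n-1)j+x+(n+1)y\big)-E,
\end{align*}
which vanishes by the definition of $k$.

\emph{The case $v>0$.} Here $g=z=0$, $E=xy$, $d=x+ny$ and $\theta=2d-y$. The graph of $T$ consists of the increments $(x,x)$ and $(ny,(n-1)y)$, in this order for $\eps=1$ and in the reverse order for $\eps=-1$. Therefore
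$$
f(s)-f(c)=\tfrac12d(s+c-\theta)+\tfrac\eps2xy .
$$
Combining this with $f(s)+f(c)=c(s-\theta)$ gives
\begin{equation}\label{eq:fs}
4f(s)=2s(s-\theta)+d(\theta-d)+\eps xy=s(s-\theta)+c(c+y)+\eps xy .
\end{equation}
Moreover $b_1=s-2k$ and $F(s)=F(b_1)$, so by \eqref{eq:Gb}
$$
4F(s)=2b_1(\kappa-b_1)+u(u-\kappa)^+ .
$$

If $k=0$, then $\Lambda\ge0$, $c=v$, $u=b_1=s=v+x+ny$ and $\kappa-s=s-\theta+\delta$. Thus $4F(s)=\max\{s(\kappa-s),2s(\kappa-s)\}$, and the two expressions in \eqref{eq:fs} give
$$
4e(s)=\max\big\{s\delta-\Lambda,\ 2s\delta-d(\theta-d)-\eps xy\big\}.
$$
This is zero by the definition of $\delta$.

If $k>0$, then $\eps=-1$, $\kappa-b_1=s-\theta$, $u-\kappa=\theta-s-2k\ge0$ and $2b_1-u=s$. Thus $4F(s)=s(s-\theta)-2ku$, and
$$
4e(s)=xy-c(c+y)-2ku=xy-v(v+y)-2k\big(3v+x+(n+1)y\big).
$$
This is zero by the definition of $k$, and \eqref{eq:match} is proved.

\end{document}
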